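# A Short Proof of a Criterion for Maximal Abstract Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohebi, Martínez-Legaz and Rocco characterized maximal abstract monotone operators by means of sums of graphs. Their theorem assumes a self-conjugate function with suitable symmetry and positivity, a condition on certain infimal convolutions, and an additivity constraint qualification. We give a short, self-contained proof under the same hypotheses. It uses no duality or biconjugation theorem and no formula for the conjugate of a sum. The key step is to evaluate the infimal convolution at the origin. An example over the integers shows that the self-conjugate function alone does not suffice for one of the implications.

**Key words:** Abstract convexity, Abstract monotonicity, Maximal monotone operator, Fitzpatrick function, Infimal convolution.

**2020 AMS Mathematics Subject Classification:** 47H05, 47H04, 52A01.

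## 1 Introduction

Rockafellar's surjectivity theorem [8] relates the maximality of a monotone operator $A$ on a reflexive Banach space $E$ to the range of $A+J$, where $J$ is the duality mapping. In the graph form due to Simons [10], $A$ is maximal if and only if $G(A)+G(-J)=E\times E^*$. Simons and Zălinescu [12] proved this by convex analysis, using the Fitzpatrick function [2]. Martínez-Legaz [6] generalized the result by considering, in place of $J$, all maximal monotone operators with finite-valued Fitzpatrick function. Versions for symmetrically self-dual Banach spaces appear in [11, Theorem 4.4] and [3, Theorem 30].

In abstract convexity [9], a prescribed family of functions takes the place of the continuous linear functionals, and no separation theorem is available in general. Mohebi, Martínez-Legaz and Rocco extended the theorem of [6] to this setting in [7, Theorem 5.2]. This is the main result of their paper, and it is Theorem 4.1 below.

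Most of the work in [7] goes into showing that the abstract duality mapping $d$ is maximal monotone. The short proofs in [3, 11] obtain the corresponding fact from the Fenchel–Rockafellar theorem, so they do not cover the abstract case. The proof in [7], which is the only one we know in this generality, starts from a hypothesis on infimal convolutions called Assumption (C), and has two stages. First, Assumption (C) is converted into additivity of support sets [7, Theorem 5.1]. This uses the Fenchel–Moreau theorem [5, 9], a theorem of Jeyakumar, Rubinov and Wu [4], and a conjugation formula of Eberhard and Mohebi [1]. Second, a generalized Fenchel duality theorem from [1] turns that additivity into a point of $G(d)$, from which maximality is deduced [7, Proposition 5.2].

Our observation is that this passage to the dual problem and back can be omitted. At the origin, the infimal convolution in Assumption (C) is a minimum of sums of two non-negative terms, while each of its affine minorants is non-positive there. Both terms therefore vanish at a minimizer, and this says that $G(d)+G(-d)$ is the whole space. The maximality of $d$ then follows from the easy implication of the theorem itself. None of the four imported results is needed, here or elsewhere in the proof.

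The remaining ingredients are known. The quadratic-form notation is that of Simons [11], who also deduces maximality from a decomposition of the space. Our proof of (3) $\Rightarrow$ (1) and the elementary properties of $d$ follow [3, 7]. Our proof of (1) $\Rightarrow$ (2) is the argument of [3, 6, 7, 11], with a single affine function in place of the conjugates.

Section 2 fixes the notation, and Section 3 proves the decomposition. The main theorem is proved in Section 4. Section 5 recovers the other maximality criteria of [7] and ends with the example.

## 2 Preliminaries

Let $X$ be a set with a binary operation $+$ and a neutral element $0$, in which every $x$ has a unique two-sided inverse $-x$. As in [7], the operation is not assumed to be associative or commutative. Let $L$ be a group, under pointwise addition, of additive functions $X\to\mathbb R$. Put
$$\sigma(x,l):=(-x,l).$$
Throughout, $K$ is a subset of $X\times L$ which contains $0:=(0,0)$ and is closed under coordinatewise addition, negation and $\sigma$. This includes the products $K=X'\times L'$ considered in [7, Theorem 5.2].

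For $z=(x,l)$ and $w=(x',l')$ in $K$, set
$$q(z):=l(x),\qquad \langle z,w\rangle:=l(x')+l'(x).$$
The coupling $\langle\cdot,\cdot\rangle$ is symmetric and additive in each variable, $q$ is even, $\sigma$ is an involution, and
$$q(z\pm w)=q(z)+q(w)\pm\langle z,w\rangle,\qquad q(\sigma z)=-q(z),\qquad \langle\sigma z,w\rangle=-\langle z,\sigma w\rangle. \tag{2.1}$$

Let $H$ be the set of abstract affine functions $\langle\cdot,w\rangle-c$, where $w\in K$ and $c\in\mathbb R$. It is denoted by $H_{L^*}$ in [7]. The support set of $f:K\to(-\infty,+\infty]$ is
$$\operatorname{supp}f:=\{u\in H: u\le f\}.$$
The function $f$ is *$H$-convex* if it is the pointwise supremum of $\operatorname{supp}f$. The mapping $\operatorname{supp}$ is *additive in $f$ and $g$* if $\operatorname{supp}(f+g)=\operatorname{supp}f+\operatorname{supp}g$. Since the zero function belongs to $H$, additivity in $f$ and $g$ gives
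$$f+g\ge0\quad\Longrightarrow\quad u\le f\ \text{ and }\ -u\le g\ \text{ for some } u\in H. \tag{2.2}$$

A set $S\subseteq K$ is *monotone* if $q(s-s')\ge0$ for all $s,s'\in S$. It is *maximal monotone* if, moreover, no larger subset of $K$ is monotone. Such a set is non-empty. For non-empty $S\subseteq K$, define the Fitzpatrick function $\varphi_S$ and its reflection $h_S$ by
$$\varphi_S(z):=\sup_{s\in S}\,[\langle z,s\rangle-q(s)],\qquad h_S(z):=\varphi_S(\sigma z).$$

By an *operator* we mean a set-valued mapping $A:X\to2^L$ whose graph $G(A)$ lies in $K$. The notions above apply to operators through their graphs. Note that $G(-A)=-\sigma G(A)$.

The following standard fact goes back to Fitzpatrick [2].

**Lemma 2.1.** *If $S$ is maximal monotone, then $\varphi_S\ge q$ on $K$, with equality exactly on $S$.*

*Proof:* By (2.1), $\varphi_S(z)=q(z)-\inf_{s\in S}q(z-s)$. The infimum is zero for $z\in S$, by monotonicity, and negative for $z\notin S$, by maximality. ■

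## 3 A Decomposition Result

We state the two assumptions of [7] in the present notation, keeping their names.

**Assumption (D):** There is a function $\gamma:K\to\mathbb R$ such that

- (i) $\gamma\ge0$;
- (ii) $\gamma(z)=\sup_{w\in K}[\langle z,w\rangle-\gamma(w)]$ for all $z\in K$;
- (iii) $\delta:=\gamma+q\ge0$;
- (iv) $\gamma(z)=0$ only if $z=0$;
- (v) $\gamma\circ\sigma=\gamma$;
- (vi) $\gamma(0)=0$.

Given $\gamma$, put $\alpha(x,l):=\gamma(x,-l)$ and $k_z(v):=\delta(z-v)-q(v)$. Their infimal convolution is
$$F_z(y):=\inf\{\alpha(y_1)+k_z(y_2):\ y_1,y_2\in K,\ y_1+y_2=y\}.$$

**Assumption (C):** For each $z\in K$, the function $F_z$ is $H$-convex, and the infimum defining $F_z(y)$ is attained for every $y\in K$.

Part (a) of the next lemma is needed only when $X$ is not already an abelian group.

**Lemma 3.1.** *Suppose that Assumption (D) holds. Then:*

*(a) $K$ is an abelian group and $\sigma$ is additive.*

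*(b) $\gamma\ge|q|$, $\gamma$ is even, and $\alpha=\gamma$.*

*Proof:* (a) Suppose that $\langle z,\cdot\rangle=\langle z',\cdot\rangle$, and let $y$ be either $z+(-z')$ or $(-z')+z$. Then $\langle y,\cdot\rangle=0$, so $\gamma(y)=\gamma(0)=0$ by (ii) and (vi), and $y=0$ by (iv). Uniqueness of inverses gives $z=z'$. Thus an identity in $K$ holds as soon as its two sides have the same coupling with every element. This is the case for associativity, commutativity and the additivity of $\sigma$.

(b) Applying (iii) at $z$ and at $\sigma z$, and using (v), gives $\gamma\ge|q|$. By (ii), (v) and (2.1),
$$\gamma(-z)=\sup_{w\in K}\,[\langle\sigma z,\sigma w\rangle-\gamma(\sigma w)]=\gamma(\sigma z)=\gamma(z).$$
Hence also $\alpha(z)=\gamma(-\sigma z)=\gamma(z)$. ■

The abstract duality mapping $d$ of [7] is the operator whose graph is $\mathcal D:=\{(x,l)\in K:\delta(x,-l)=0\}$. Since $\delta(-\sigma s)=\gamma(s)-q(s)$, we have
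$$\mathcal D=\{s\in K:\gamma(s)=q(s)\},\qquad G(-d)=-\sigma\mathcal D=\{w\in K:\delta(w)=0\}. \tag{3.1}$$

The following proposition is the key step. Its Banach space counterpart [3, Corollary 31] rests on Fenchel duality. The estimate for $c$ below amounts to one inequality in formula (5.5) of [7]. The point is that this inequality already suffices.

**Proposition 3.1.** *Suppose that Assumptions (C) and (D) hold. Then $G(d)+G(-d)=K$.*

*Proof:* Fix $z\in K$, and let $u=\langle\cdot,w\rangle-c$ belong to $\operatorname{supp}F_z$. For all $y,v\in K$,
$$\langle y+z+v,w\rangle-c\ \le\ \gamma(y)+k_z(z+v)\ =\ \gamma(y)+\gamma(v)-\langle v,z\rangle-q(z).$$
By (2.1), this can be written as
$$c\ \ge\ [\langle y,w\rangle-\gamma(y)]+[\langle v,w+z\rangle-\gamma(v)]+q(w+z)-q(w).$$
Taking suprema over $y$ and $v$, and using (D)(ii), we get
$$c\ \ge\ (\gamma-q)(w)+(\gamma+q)(w+z)\ \ge\ 0.$$
Thus $u(0)\le0$ for every $u\in\operatorname{supp}F_z$. As $F_z$ is $H$-convex, $F_z(0)\le0$. The infimum defining $F_z(0)$ is attained, so there is $v\in K$ with
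$$0\ \ge\ \gamma(-v)+k_z(v)\ =\ (\gamma-q)(v)+\delta(z-v).$$
Both terms on the right are non-negative, so both vanish. By (3.1), $v\in G(d)$ and $z-v\in G(-d)$. ■

## 4 Necessary and Sufficient Conditions for Maximality

For $K=X'\times L'$, the following statement is [7, Theorem 5.2].

**Theorem 4.1.** *Suppose that Assumptions (C) and (D) hold, and let $A$ be a monotone operator. Assume that $\operatorname{supp}$ is additive in $\varphi_{G(A)-z}$ and $h_S$ for every $z\in K$ and every non-empty $S\subseteq K$ (no additivity is required if $G(A)$ is empty). Then the following are equivalent:*

*(1) $A$ is maximal monotone.*

*(2) $G(A)+G(-B)=K$ for every maximal monotone operator $B$ with finite-valued $\varphi_B$.*

*(3) There are an operator $B$ and a point $s_0\in G(B)$ such that $G(A)+G(-B)=K$ and $q(s-s_0)>0$ for all $s\in G(B)\setminus\{s_0\}$.*

*Proof:* (1) $\Rightarrow$ (2). Let $B$ be maximal monotone and let $z\in K$. The sets $S:=G(B)$ and $P:=G(A)-z$ are maximal monotone, the latter because translations preserve differences. By Lemma 2.1,
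$$\varphi_P+h_S\ge q+q\circ\sigma=0.$$
So (2.2) gives $u=\langle\cdot,w\rangle-c$ with $u\le\varphi_P$ and $-u\le h_S$. Evaluating the first inequality at $p\in P$, and the second at $\sigma s$ for $s\in S$, we obtain
$$\langle p,w\rangle-c\le q(p),\qquad \langle s,\sigma w\rangle+c\le q(s).$$
That is, $\varphi_P(w)\le c$ and $\varphi_S(\sigma w)\le-c$. Therefore
$$q(w)\le\varphi_P(w)\le c\le-\varphi_S(\sigma w)\le-q(\sigma w)=q(w).$$
Equality holds throughout, so $w\in P$ and $\sigma w\in S$ by Lemma 2.1. Hence
$$z=(z+w)-\sigma(\sigma w)\in G(A)+G(-B).$$

(3) $\Rightarrow$ (1). Let $z\in K$ satisfy $q(z-a)\ge0$ for all $a\in G(A)$. Write $z-\sigma s_0=a-\sigma s$ with $a\in G(A)$ and $s\in G(B)$. Then
$$0\le q(z-a)=q(\sigma(s_0-s))=-q(s-s_0).$$
This forces $s=s_0$, and so $z=a\in G(A)$. The argument does not use additivity, so it applies to every monotone operator.

(2) $\Rightarrow$ (3). By (D)(vi) and (3.1), $0\in\mathcal D$. By (D)(i) and (D)(iv),
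$$q(s)=\gamma(s)>0\qquad\forall\, s\in\mathcal D\setminus\{0\}. \tag{4.1}$$
By (D)(ii),
$$\langle z,s\rangle-q(s)\le\gamma(z)\qquad\forall\, z\in K,\ \forall\, s\in\mathcal D.$$
Hence $0\le\varphi_d\le\gamma$, and $\varphi_d$ is finite-valued. For $z\in\mathcal D$ the same inequality reads $q(z-s)\ge0$, so $d$ is monotone.

By Proposition 3.1 and (4.1), condition (3) holds with $d$ in the role of both $A$ and $B$, and with $s_0=0$. The preceding implication shows that $d$ is maximal monotone. We may therefore take $B=d$ in (2), which together with (4.1) gives (3). ■

**Remark 4.1.** Additivity is used only in (1) $\Rightarrow$ (2), and only to split the zero function. That implication does not use the finiteness of $\varphi_B$. Assumption (C) is used only in (2) $\Rightarrow$ (3), and only at the origin.

**Remark 4.2.** If $K$ is an abelian group, then (1) and (3) are equivalent for every monotone operator, without (C), (D) or additivity. The proof of (3) $\Rightarrow$ (1) is unchanged. For the converse, note that $B$ in (3) need not be monotone, and take
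$$G(B):=\{0\}\cup\{s\in K:q(s)>0\},\qquad s_0:=0.$$
If $z\in G(A)$, then $z=z-\sigma0$. Otherwise, maximality gives $a\in G(A)$ with $q(a-z)<0$, and then $z=a-\sigma s$ with $s:=\sigma(a-z)\in G(B)$.

## 5 Some Related Criteria

The first result of this section contains [7, Corollary 5.1 and Theorem 5.3].

**Corollary 5.1.** *Suppose that Assumptions (C) and (D) hold. Let $A$ be a monotone operator such that $\operatorname{supp}$ is additive in $\varphi_{G(A)-z}$ and $h_{\mathcal D}$ for every $z\in K$ (or such that $G(A)$ is empty). Then $A$ is maximal monotone if and only if $G(A)+G(-d)=K$. If $A$ is maximal monotone and $K=X'\times L'$, then the range of $A+d$ is $L'$.*

*Proof:* The equivalence follows from the proof of Theorem 4.1 with $B=d$. For the last assertion, let $l\in L'$, and write $(0,l)=(x,l_1)+(-x,l_2)$ with $(x,l_1)\in G(A)$ and $(-x,-l_2)\in\mathcal D$. Since $\gamma$ and $q$ are even, $(x,l_2)\in\mathcal D$. Thus $l=l_1+l_2\in(A+d)(x)$. ■

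The same method proves [7, Theorem 4.3], which does not involve Assumption (C). Our standing requirement $\sigma K=K$ is implicit there in (D)(v).

**Theorem 5.1.** *Suppose that Assumption (D) holds, and let $S\subseteq K$ be monotone.*

*(1) If $S$ is maximal monotone and $\operatorname{supp}$ is additive in $\varphi_{S-z}$ and $\gamma$ for every $z\in K$, then for each $z\in K$ there is $s\in S$ with $\delta(s-z)=0$.*

*(2) If for each $z\in K$ there is $s\in S$ with $\delta(s-z)=0$, then $S$ is maximal monotone.*

*Proof:* (1) Put $P:=S-z$. Since $\varphi_P+\gamma\ge\delta\ge0$, (2.2) gives $u=\langle\cdot,w\rangle-c$ with $u\le\varphi_P$ and $-u\le\gamma$. As before, the first inequality yields $\varphi_P(w)\le c$. By (D)(ii), the second yields $\gamma(w)=\gamma(-w)\le-c$. Hence
$$q(w)\le\varphi_P(w)\le c\le-\gamma(w)\le q(w).$$
It follows that $w\in P$ and $\delta(w)=0$. Take $s:=z+w$.

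(2) Since $\delta$ is even, the hypothesis and (3.1) give $S+G(-d)=K$. In view of (4.1), the argument for (3) $\Rightarrow$ (1) in Theorem 4.1 applies. ■

Finally, we show that Assumption (D) alone does not give the implication (2) $\Rightarrow$ (1) of Theorem 4.1.

**Example 5.1.** Let $X=\mathbb Z$, and let $L$ consist of the functions $x\mapsto xy$ with $y\in\mathbb Z$. Identify $K=X\times L$ with $\mathbb Z^2$, so that $q(x,y)=xy$. The function $\gamma(x,y)=\frac12(x^2+y^2)$ satisfies Assumption (D), the supremum in (ii) being attained at $w=(y,x)$.

Let $G(A):=\{(t,t):t\in\mathbb Z\}$. This set is monotone. It is not maximal, because
$$q\big((0,1)-(t,t)\big)=t(t-1)\ge0\qquad\forall\,t\in\mathbb Z.$$
(This corrects [7, Example 4.2], on which the theorems of [7] do not depend.)

Nevertheless, $A$ satisfies (2). A maximal monotone set $S\subseteq\mathbb Z^2$ is a maximal chain for the coordinatewise order. Let $p\in S$. The elements of $S$ strictly above $p$, if there are any, have a least member. Hence one of $p+(1,0)$ and $p+(0,1)$ is comparable with every element of $S$, and so belongs to $S$. Likewise, one of $p-(1,0)$ and $p-(0,1)$ belongs to $S$. Thus $x+y$ takes every integer value on $S$. Given $(m,n)\in K$, choose $(x,y)\in S$ with $x+y=m-n$. Then
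$$(m,n)=(m-x,m-x)+(x,-y)\in G(A)-\sigma S.$$

We do not claim that $A$ satisfies the additivity hypothesis. The example therefore does not decide whether Assumption (C) can be removed from Theorem 4.1 when that hypothesis is kept.
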